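# Competence versus Compatibility: The Price of Recovering the Golden Policy from Weak Log-Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation can use a different teacher at every token. Wei et al. (2026) ask how a teacher's competence should be traded against its compatibility with the student. We answer this for log-linear models with separate heads at each of $H$ positions. We assume that the student can represent the golden policy, that the teachers are maximum-likelihood fits to it, and that their features are visible and positively aligned with the student's. Let $\Delta_{i,t}$ be the KL gap of teacher $i$ at position $t$, let $\rho_{i,t}$ be its alignment, and set

$$\Gamma=\prod_{t=1}^H\Big(1+\min_i\frac{2\Delta_{i,t}}{\rho_{i,t}^2}\Big).$$

We give an on-policy algorithm that recovers the golden policy to accuracy $\varepsilon$ from $\Gamma/\varepsilon^2$ prompts, up to polynomial factors, without rewards or demonstrations. Conversely, fix any table of gaps (at most $1/2$) and alignments (at most $1-1/H$) with $\Gamma$ above an absolute constant. For small $\varepsilon$, every algorithm needs $\Omega(\Gamma/\varepsilon^2)$ prompts in the worst case, however it combines the teachers. Selecting by gap over squared alignment is therefore minimax optimal up to polynomial factors. An upper bound of the same form holds for a single teacher trained by KL-regularized reinforcement learning.

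## 1 Introduction

Language models are often post-trained by on-policy distillation (OPD), in which a teacher scores each token of the student's own responses (Agarwal et al., 2024). With several teachers, the choice can change within a response. Yin et al. (2026) favor the most confident teacher, and Wei et al. (2026) introduce routers that favor the teacher whose representation is closest to the student's.

Wei et al. split the student's suboptimality against a golden policy into a teacher competence gap and an imitation gap. They analyze imitation at one fixed prefix and leave open the trade-off between competence and learning signal. In that decomposition the two cannot be exchanged, since faster imitation does nothing about the teacher's own gap.

In this paper, we show that they can be exchanged, and we find the rate. A trained teacher may predict badly, but on golden data its errors average to zero along its own features. A compatible student can solve these equations for the golden policy. This estimating principle is classical (Gallant and Tauchen, 1996). The difficulty is that the equations hold on golden prefixes, which the student never sees. It must use its own prefixes, so early errors corrupt later equations. Our main result determines how fast those errors grow and which teachers minimize the growth.

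Our contributions, under the assumptions of Section 2, are the following.

- **An algorithm.** Routing by $2\Delta/\rho^2$, estimated from student rollouts, recovers the golden policy from $\Gamma/\varepsilon^2$ prompts times a polynomial (Theorem 1). Every response probability is recovered to within a factor $e^{\pm\varepsilon}$.
- **A lower bound with the same product.** In the worst case, no way of using the teachers avoids the factor $\Gamma$. The teachers' training error must also be $O(\varepsilon/\sqrt\Gamma)$ (Theorem 2).
- **One score behind both routing families.** For exactly trained teachers without logit offsets, $\Delta$ is the teacher's excess entropy (Proposition 1). Selecting by gap alone or by alignment alone can cost exponentially more (Section 5.2).
- **RL-trained teachers.** For a single teacher at a stationary point of KL-regularized RL, a backward procedure recovers the optimal policy at a price of the same form (Theorem 3).

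Appendix A covers related work and the ideas we borrow.

## 2 Preliminaries

### 2.1 Log-Linear Students and Teachers

A prompt $x\sim\mathcal D$ is followed by $H\ge2$ tokens from a finite vocabulary, and $s_t=(x,y_{<t})$. For a reward with values in $[0,1]$, let $J(\pi)$ be the expected reward of $\pi$.

The prefixes at position $t$ are partitioned into known *regions* $c\in\mathcal R_t$, such as reasoning and code. A position may have just one region. For $s\in c$, the student and the $C$ teachers are

$$\pi_\theta(v\mid s)\propto e^{o(s,v)+\langle\theta_c,\phi(s,v)\rangle},\qquad \pi_i(v\mid s)\propto e^{o_i(s,v)+\langle\omega_{i,c},\psi_i(s,v)\rangle}.$$

The features $\phi,\psi_i\in\mathbb R^d$ and offsets $o,o_i$ are fixed. An offset can represent the logits of a frozen base model. Each student head lies in a closed Euclidean ball $\Theta$. Within a region we write $\theta$ for $\theta_c$. Wei et al. use this model with zero offsets, and they also assign separate parameters to different tokens.

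The learner can sample prompts and evaluate features and teachers at any prefix. It sees no rewards and no golden responses.

**Assumption 1 (Normalization).** For some $B\ge1$, the quantities $\|\phi\|$, $\|\psi_i\|$ and $|\log(\pi_\theta(v\mid s)/\pi_i(v\mid s))|$ are at most $B$ for all $s,v,i$ and $\theta\in\Theta$. At every prefix and under every head in $\mathbb R^d$, each model's own features have next-token covariance at most $I_d$.

The covariance condition can always be met by rescaling the features.

### 2.2 Competence and Compatibility

Let $\mathbb E_c$ denote expectation over the prefixes of the golden policy $\pi^\star$, conditioned on region $c$. Define

$$b_i(s,\theta)=\sum_v\big(\pi_\theta(v\mid s)-\pi_i(v\mid s)\big)\psi_i(s,v),\qquad M_i(s,\theta)=\operatorname{Cov}_{\pi_\theta(\cdot\mid s)}(\psi_i,\phi).$$

**Assumption 2 (Realizable target and trained teachers).** We have $\pi^\star=\pi_{\theta^\star}$ with all heads in $\Theta$. The golden policy visits each region with probability at least $p>0$. For all $i,c$, we have $\|\mathbb E_c\,b_i(s,\theta^\star)\|\le\zeta$.

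The vector $\mathbb E_c\,b_i(s,\theta^\star)$ is the gradient of the teacher's log-likelihood on golden data in region $c$. Thus $\zeta=0$ means that its head is trained to convergence. Its features may still keep it far from $\pi^\star$.

**Assumption 3 (Positive alignment).** For some $\mu\in(0,1]$, we have $u^\top\mathbb E_c M_i(s,\theta)\,u\ge\mu$ for all $i,c$, all $\theta\in\Theta$ and all unit vectors $u$.

The *gap* and *alignment* of teacher $i$ in region $c$ are

$$\Delta_{i,c}=\mathbb E_c\,\mathrm{KL}\big(\pi^\star(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s)\big),\qquad \rho_{i,c}=\min_{\|u\|=1}u^\top\mathbb E_cM_i(s,\theta^\star)\,u .$$

For whitened features with isotropic cross-covariance, $\rho_{i,c}$ is the coefficient of Wei et al., evaluated at the target rather than at initialization. The *price* of the teachers is

$$\Gamma=\prod_{t=1}^H\Big(1+\max_{c\in\mathcal R_t}\min_i\frac{2\Delta_{i,c}}{\rho_{i,c}^2}\Big).\tag{1}$$

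Let $\Gamma_\kappa$ be the same product with $2\Delta_{i,c}$ replaced by $\kappa_{i,c}=\mathbb E_c\|b_i(s,\theta^\star)\|^2$. Lemma 1 gives $\kappa_{i,c}\le2\Delta_{i,c}$, so $\Gamma_\kappa\le\Gamma$.

## 3 Token-Level Selection by Gap over Squared Alignment

The algorithm uses a batch size $m$ and one of two gap functions:

$$g_i(s,\theta)=2\,\mathrm{KL}\big(\pi_\theta(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s)\big)\quad\text{(KL score)},\qquad g_i(s,\theta)=\|b_i(s,\theta)\|^2\quad\text{(residual score)}.$$

**Algorithm 1.** For $t=1,\dots,H$, draw $\lceil8m/p\rceil$ fresh prompts and roll out the student to position $t$ with the heads already chosen. In each region $c\in\mathcal R_t$, take the first $2m$ prefixes $s^1,\dots,s^{2m}$. If there are fewer, choose any head. Otherwise:

1. **Fit.** For each teacher $i$, start from any $\theta^1\in\Theta$ and run
$$\theta^{j+1}=\operatorname{Proj}_\Theta\Big(\theta^j-\frac{2}{\mu(j+1)}\,b_i(s^j,\theta^j)\Big),\qquad j=1,\dots,m.$$
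Call the result $\hat\theta_i$.
2. **Score.** Let $\hat g_i$ and $\hat M_i$ be the averages of $g_i(s,\hat\theta_i)$ and $M_i(s,\hat\theta_i)$ over the other $m$ prefixes. Set $\hat\rho_i=\max\{\mu,\min_{\|u\|=1}u^\top\hat M_iu\}$.
3. **Select.** Set the head of region $c$ to $\hat\theta_i$ for an $i$ that minimizes $\hat g_i/\hat\rho_i^2$.

Step 1 is the forward-KL distillation update with one change: the difference of probabilities multiplies the teacher's features instead of the student's. The student therefore looks for a policy on whose data the teacher would be fully trained.

## 4 Theoretical Analysis of the Trade-Off

### 4.1 Removing the Teacher Competence Gap

We say that $\hat\pi$ *$\varepsilon$-recovers* $\pi^\star$ if $|\log(\hat\pi(y\mid x)/\pi^\star(y\mid x))|\le\varepsilon$ for all $x,y$. This implies $J(\hat\pi)\ge J(\pi^\star)-\varepsilon$ for every reward.

**Theorem 1 (Recovery, abridged).** *Suppose Assumptions 1–3 hold, let $\varepsilon,\delta\in(0,1)$, and suppose $\zeta\le\varepsilon/(\sqrt\Gamma\,\mathrm{poly}(H,B/\mu,1/p))$. With probability at least $1-\delta$, Algorithm 1 with the KL score $\varepsilon$-recovers $\pi^\star$ from*

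$$\frac{\Gamma}{\varepsilon^2}\cdot\mathrm{poly}(C,H,B/\mu,1/p,1/\delta)$$

*prompts. With the residual score, the same holds with $\Gamma_\kappa$ in place of $\Gamma$.*

The running time is polynomial in the number of prompts, $C$, $d$ and the vocabulary size.

**Proof sketch.** Let $E_t^2$ be twice the KL divergence between the student's and the golden prefix laws. Using the wrong prefixes biases the teacher's equation by about $\sqrt{2\Delta}\,E_t$. Solving the equation divides this bias by $\rho$. The chain rule adds the square of the resulting head error, so $E_{t+1}^2\approx(1+2\Delta/\rho^2)E_t^2$ at worst. Appendix B controls the nonlinear terms and the estimated scores.

### 4.2 No Combination of Teachers Avoids the Price

One might hope to cancel the teachers' errors by mixing them, or to fit all positions jointly. In the worst case, neither helps by more than a polynomial factor.

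**Theorem 2 (Lower bound).** *Fix $C\ge1$, $H\ge2$, $\mu>0$, and any table of numbers $\bar\Delta_{i,t}\in[0,\frac12]$ and $\bar\rho_{i,t}\in[\mu,1-\frac1H]$. Suppose that*

$$\bar\Gamma:=\prod_{t=1}^H\Big(1+\min_i\frac{2\bar\Delta_{i,t}}{\bar\rho_{i,t}^2}\Big)\ge2\cdot10^6\qquad\text{and}\qquad0<\varepsilon\le\mu/12 .$$

*Consider instances with $d=1$, $B=18H^2$ and one region per position that satisfy Assumptions 1–3, $\Delta_{i,t}\le\bar\Delta_{i,t}$ and $\rho_{i,t}\ge\bar\rho_{i,t}$. An algorithm succeeds if, with probability at least $3/4$, its output satisfies $J(\hat\pi)\ge J(\pi^\star)-\varepsilon$ for the instance's hidden reward.*

*(a) An algorithm that succeeds on all such instances with $\zeta=0$ needs at least $\bar\Gamma/(3\cdot10^6\,\varepsilon^2)$ prompts.*

*(b) No algorithm succeeds on all such instances with $\zeta=640\,\varepsilon/\sqrt{\bar\Gamma}$, even if it knows $\mathcal D$.*

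*Both parts allow unlimited computation, unlimited teacher queries and arbitrary output policies.*

All these instances have $\Gamma\le\bar\Gamma$. On this class, Theorem 1 therefore matches both parts up to $\mathrm{poly}(C,H,1/\mu)$, while $\bar\Gamma$ can be exponential in $H$.

**Proof sketch.** We make each teacher's error proportional to its alignment times one shared statistic of the prefix. All teachers then give the same equation. This equation multiplies the mean of the statistic by about $(1+\min_i2\bar\Delta_{i,t}/\bar\rho_{i,t}^2)^{1/2}$ at position $t$. A prompt bias of order $\varepsilon/\sqrt{\bar\Gamma}$ thus decides between two golden policies that differ by order $\varepsilon$. The proof is in Appendix C.

### 4.3 Relation to Entropy- and Representation-Based Routing

Let $\mathrm{Ent}_{i,c}$ and $\mathrm{Ent}^\star_c$ be the next-token entropies of $\pi_i$ and $\pi^\star$, averaged under $\mathbb E_c$.

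**Proposition 1.** *Under Assumptions 2 and 3 with $\zeta=0$, a teacher with $o_i=0$ has score*

$$\frac{2\Delta_{i,c}}{\rho_{i,c}^2}=\frac{2(\mathrm{Ent}_{i,c}-\mathrm{Ent}^\star_c)}{\rho_{i,c}^2}.$$

*Proof.* At each prefix, $\log\pi_i$ equals $\langle\omega_{i,c},\psi_i\rangle$ up to a constant. Hence $\mathrm{KL}(\pi^\star\|\pi_i)=\mathrm{Ent}(\pi_i)-\mathrm{Ent}(\pi^\star)-\langle\omega_{i,c},b_i(s,\theta^\star)\rangle$. The last term has mean zero. ∎

Among equally aligned teachers, the score selects the lowest average entropy. Among teachers with equal entropy, it selects the best alignment. These parallel the two cases that Wei et al. treat separately. Our hard instances use offsets, so Theorem 2 concerns the KL form of the score.

### 4.4 Teachers Trained by Reinforcement Learning

Now take one teacher $\pi_T$, with features $\psi$, and one region per position. Let $\pi^\star$ maximize $J(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ over all policies, where $\beta>0$. Taking expectations over the teacher's rollouts, define

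$$\Delta_t=\mathbb E\,\mathrm{KL}\big(\pi_T(\cdot\mid s_t)\|\pi^\star(\cdot\mid s_t)\big),\qquad\rho_t=\sigma_{\min}\big(\mathbb E\operatorname{Cov}_{\pi_T(\cdot\mid s_t)}(\psi,\phi)\big),$$

and $\Gamma_{\rm RL}=\prod_t(1+2\Delta_t/\rho_t^2)$.

**Theorem 3 (RL-trained teacher, abridged).** *Suppose Assumption 1 holds, $\pi^\star=\pi_{\theta^\star}$ with heads in $\Theta$, and $\rho_t\ge\mu>0$ for all $t$. Suppose the teacher's heads are a stationary point of the regularized objective. Then $\pi^\star$ can be $\varepsilon$-recovered with probability at least $1-\delta$ from $\Gamma_{\rm RL}\,\varepsilon^{-2}\,\mathrm{poly}(H,B/\mu,1/\delta)$ teacher rollouts, without rewards.*

**Proof sketch.** The teacher's policy gradient at position $t$ is affine in $\theta^\star_t$ once the later heads are fixed, so we solve backward. The error in the log-ratio still to come splits into two orthogonal parts. Only one of them perturbs the current head, which again gives the factor $1+2\Delta_t/\rho_t^2$. See Appendix D.

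### 4.5 Coverage of Good Solutions

Fix a prompt and disjoint sets $G_1,\dots,G_K$ of successful responses. The expected number of these modes seen in $k$ samples is $\mathrm{Distinct}_k(\pi)=\sum_j[1-(1-\pi(G_j))^k]$. The case $K=1$ is pass@$k$.

**Corollary 1.** *On the success event of Theorem 1 or 3, $\mathrm{Distinct}_k(\hat\pi)\ge e^{-\varepsilon}\,\mathrm{Distinct}_k(\pi^\star)$ for every prompt, every family of modes and every $k$.*

*Proof.* We have $\hat\pi(G_j)\ge e^{-\varepsilon}\pi^\star(G_j)$. The map $a\mapsto1-(1-a)^k$ is increasing and concave on $[0,1]$, and it vanishes at $0$. ∎

## 5 Worked Examples

### 5.1 Every Routed Teacher Fails

Let tokens be pairs $(v_1,v_2)\in\{\pm1\}^2$, with zero offsets and one region per position. Take $\phi=v_1$, $\Theta=[-1,1]$ and $\tanh\theta^\star_t=1/2$. Two teachers have features $\psi_\pm=(v_1\pm v_2)/\sqrt2$. Their maximum-likelihood fits give both $v_1$ and $\pm v_2$ mean $1/4$.

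Reward a response if its first coordinates sum to at least $3H/8$. By Hoeffding's inequality, $J(\pi^\star)\ge1-e^{-H/128}$. Under any hard or soft token-level mixture of the teachers, these coordinates are independent with mean $1/4$. Every routed teacher therefore has reward at most $e^{-H/128}$.

Here $b_\pm(s,\theta^\star)=0$ at every prefix, so $\Gamma_\kappa=1$. The assumptions hold with $B=2$, $\mu=1/4$ and $\zeta=0$. Algorithm 1 with the residual score recovers $\pi^\star$ in polynomial time.

### 5.2 Neither Criterion Suffices Alone

For large $H$, consider three teachers with the following table entries at every position.

| Teacher | $\bar\Delta$ | $\bar\rho$ | Price if used alone |
|---|---|---|---|
| Smallest gap | $1/(2H)$ | $H^{-1/2}$ | $2^H$ |
| Best aligned | $1/2$ | $3/4$ | $(25/9)^H$ |
| Smallest score | $1/H$ | $1/2$ | at most $e^8$ |

By Theorem 2 with $C=1$, keeping only the first or only the second teacher requires exponentially many prompts in the worst case. By Theorem 1, the third requires polynomially many.

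Switching teachers within a response matters just as much. Let two teachers have $\bar\rho=1/2$, with gaps alternating between $1/H$ and $1/2$ in opposite phase. Each alone has price at least $5^{\lfloor H/2\rfloor}$. Together they have price at most $e^8$.

## 6 Conclusion

For maximum-likelihood teachers in this model, competence and compatibility govern the worst-case cost of recovery, up to polynomial factors, through the single ratio $2\Delta/\rho^2$. Hard selection by this ratio attains that cost.

The results need a realizable target, separate heads at each position, access to teacher features, and teachers trained toward the same target. The polynomial factors are large, and we report no experiments. Shared heads remain open. So do a lower bound and an optimal router for RL-trained teachers.

## A Related Work

**Teacher selection.** Wei et al. (2026) is the closest work, and it supplies our model and question. Its optimization results compare learning times at a fixed prefix. Yin et al. (2026) and Xu et al. (2026) propose other token-level scores. Xiong et al. (2026) analyze routing under assumptions that some expert is nearly optimal at the relevant prefixes, which we do not require. Cheng et al. (2020) improve on several experts using rewards.

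**Imperfect teachers.** Sriraman et al. (2026) recover a clean expert from a mixture of that expert with noise, at polynomial on-policy cost under their conditions. Our teachers are instead biased by their features, and the cost can be exponential even on-policy. Liu et al. (2026) give guarantees for approximating the teacher itself. Feng et al. (2026) transfer a weak teacher's RL-induced policy shift.

**Weak-to-strong generalization.** Charikar et al. (2024) and Mulgund and Pabbaraju (2025) relate a student's gain to its misfit with the teacher. Yamamoto and Wainwright (2026) reduce teacher bias by refitting the teacher to residuals on labeled data. Li and Cai (2026) choose among weak supervisors using known teacher equations and clean labels. These works treat prediction problems in which the student does not generate its own inputs.

**Ideas we borrow.** Fitting a model by simulation until an auxiliary model's score vanishes is the method of Gallant and Tauchen (1996), a form of indirect inference (Gouriéroux et al., 1993). Inferring a reward from a vanishing policy gradient is due to Pirotta and Restelli (2016). Training one position at a time follows Ross and Bagnell (2010). The form of our recursion was suggested by Carleman's resolvent bound for triangular operators, although we do not use that bound. Our contribution is the product (1), the router that attains it, and the lower bound.

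## B Proofs of the Recovery Guarantee

Write $L=B/\mu\ge B\ge1$. Matrix norms are operator norms unless marked $F$.

### B.1 Helper Lemmas

**Lemma 1.** *At every prefix, for $\theta,\theta'\in\Theta$:*

*(a) $\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le\frac12\|\theta-\theta'\|^2$. Every token distribution $q$ satisfies $\|\mathbb E_q\psi_i-\mathbb E_{\pi_i}\psi_i\|^2\le2\,\mathrm{KL}(q\|\pi_i)$, and likewise for $\phi$ and $\pi_\theta$.*

*(b) $\|b_i\|\le2B$, and its Jacobian in $\theta$ is $M_i$. Also $\|M_i\|\le B$, $\|M_i\|_F\le B^2$, and $M_i$ is $2B$-Lipschitz in $\theta$.*

*(c) Both gap functions take values in $[0,4B^2]$ and are $4B^2$-Lipschitz in $\theta$.*

*Proof.* (a) Each log-partition function has Hessian at most $I_d$. The KL divergence is its Bregman divergence, which gives the first claim. For the second, let $a=\mathbb E_q\psi_i-\mathbb E_{\pi_i}\psi_i$. The Donsker–Varadhan inequality and the Hessian bound give

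$$\mathrm{KL}(q\|\pi_i)\ge\langle a,\mathbb E_q\psi_i\rangle-\log\mathbb E_{\pi_i}e^{\langle a,\psi_i\rangle}\ge\|a\|^2-\tfrac12\|a\|^2.$$

(b) Let tildes denote centering under $\pi_\theta$. Since $\nabla\log\pi_\theta=\tilde\phi$, the Jacobian is $\mathbb E[\tilde\psi_i\tilde\phi^\top]$. The norm bounds follow from Cauchy–Schwarz. For unit vectors $u,w,w'$, the derivative of $u^\top M_iw$ along $w'$ is $\mathbb E[\langle u,\tilde\psi_i\rangle\langle w,\tilde\phi\rangle\langle w',\tilde\phi\rangle]$, whose magnitude is at most $2B$.

(c) The gradients are $2\operatorname{Cov}_{\pi_\theta}(\phi,\log(\pi_\theta/\pi_i))$ and $2M_i^\top b_i$. Apply Assumption 1 and (b). ∎

**Lemma 2 (Change of prefix law).** *Let $r=\sqrt{2\,\mathrm{KL}(\nu\|\nu^\star)}$. If $\|f\|\le A$, then $\|\mathbb E_\nu f-\mathbb E_{\nu^\star}f\|\le Ar$. If $f$ is $\mathbb R^d$-valued with $\|f\|\le2B$ and $\mathbb E_{\nu^\star}\|f\|^2\le\kappa$, then*

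$$\|\mathbb E_\nu f-\mathbb E_{\nu^\star}f\|\le\sqrt\kappa\,r+Br^2.$$

*Proof.* The first claim is Pinsker's inequality. For the second, fix a unit vector $u$ and let $h=\langle u,f-\mathbb E_{\nu^\star}f\rangle$. Under $\nu^\star$, this variable is centered, bounded by $4B$, and has variance at most $\kappa$. Bernstein's moment bound (Boucheron et al., 2013, Chapter 2) gives

$$\log\mathbb E_{\nu^\star}e^{ah}\le\frac{\kappa a^2}{2(1-4Ba/3)},\qquad 0<a<\frac3{4B}.$$

By Donsker–Varadhan,

$$\mathbb E_\nu h\le\inf_a\Big\{\frac{r^2}{2a}+\frac{\kappa a}{2(1-4Ba/3)}\Big\}=\sqrt\kappa\,r+\tfrac23Br^2.\qquad∎$$

### B.2 Proofs for a Single Region

Fix a region $c$. Let its $2m$ prefixes be independent draws from $\nu$, and let $r$ be as in Lemma 2, with $\nu^\star$ the golden law conditioned on $c$. Put

$$\sigma=\frac1{1000L^4H^2},\qquad F_i(\theta)=\mathbb E_\nu b_i(s,\theta),\qquad\gamma_i=\mathbb E_c\,g_i(s,\theta^\star),\qquad\lambda_c=\min_i\frac{\gamma_i}{\rho_{i,c}^2}.$$

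For either score, $\kappa_{i,c}\le\gamma_i\le4B^2$. Throughout this subsection, assume $r\le\sigma$.

Lemmas 1 and 2 give $u^\top\nabla F_i(\theta)u\ge\mu-Br\ge\mu/2$ for unit $u$. Thus $F_i$ is $(\mu/2)$-strongly monotone on $\Theta$. Brouwer's theorem, applied to $\theta\mapsto\operatorname{Proj}_\Theta(\theta-F_i(\theta))$, gives a point $\bar\theta_i\in\Theta$ with

$$\langle F_i(\bar\theta_i),\theta-\bar\theta_i\rangle\ge0\quad\text{for all }\theta\in\Theta.\tag{2}$$

Call the region *$\alpha$-accurate* if, for every $i$, the three errors

$$\|\hat\theta_i-\bar\theta_i\|,\qquad|\hat g_i-\mathbb E_\nu g_i(s,\hat\theta_i)|,\qquad\|\hat M_i-\mathbb E_\nu M_i(s,\hat\theta_i)\|$$

are at most $\alpha$.

**Lemma 3.** *The region fails to be $\alpha$-accurate with probability at most $33CL^4/(m\alpha^2)$.*

*Proof.* Let $A_j=\mathbb E\|\theta^j-\bar\theta_i\|^2$. Projection does not increase the distance to $\bar\theta_i$. Strong monotonicity, (2) and $\|b_i\|\le2B$ therefore give

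$$A_{j+1}\le\frac{j-1}{j+1}A_j+\frac{16L^2}{(j+1)^2}.$$

By induction, $A_{j+1}\le16L^2/(j+1)$ for $j\ge1$. The second batch is independent of $\hat\theta_i$, so the other two errors have second moments at most $16B^4/m$ and $B^4/m$. Apply Markov's inequality and a union bound. ∎

**Lemma 4 (Error of the selected head).** *If $r,\alpha,\zeta\le\sigma$ and the region is $\alpha$-accurate, the selected head $\hat\theta_c$ satisfies*

$$\|\hat\theta_c-\theta_c^\star\|\le\big(\sqrt{\lambda_c}+1/H\big)r+\alpha+2L\zeta .$$

*Proof.* We first bound the error for each teacher. Write $D=\bar\theta_i-\theta^\star$ and $\rho=\rho_{i,c}\ge\mu$. By (2),

$$\langle F_i(\bar\theta_i)-F_i(\theta^\star),D\rangle\le\|F_i(\theta^\star)\|\,\|D\|.\tag{3}$$

By Assumption 2 and Lemma 2,

$$\|F_i(\theta^\star)\|\le\zeta+\sqrt{\gamma_i}\,r+Br^2\le4B\sigma.$$

Strong monotonicity now gives $\|D\|\le8L\sigma$. On the segment from $\theta^\star$ to $\bar\theta_i$, every unit vector $u$ therefore satisfies

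$$u^\top\nabla F_i\,u\ge\rho-B\sigma-16BL\sigma\ge\rho(1-17L^2\sigma).$$

Using this in (3), together with $\sqrt{\gamma_i}/\rho\le2L$, we obtain

$$\|D\|\le(1+34L^2\sigma)\frac{\zeta+\sqrt{\gamma_i}\,r+B\sigma r}{\rho}\le\Big(\frac{\sqrt{\gamma_i}}\rho+70L^3\sigma\Big)r+2L\zeta.\tag{4}$$

We next bound the error of the scores. Since $\|\hat\theta_i-\theta^\star\|\le9L\sigma$, Lemmas 1 and 2 give

$$|\hat g_i-\gamma_i|\le\sigma+4B^2\sigma+36B^2L\sigma\le41B^2L\sigma,$$

$$|\hat\rho_i-\rho|\le\sigma+B\sigma+18BL\sigma\le20BL\sigma .$$

Both $\hat\rho_i$ and $\rho$ are at least $\mu$, so

$$\Big|\frac{\hat g_i}{\hat\rho_i^2}-\frac{\gamma_i}{\rho^2}\Big|\le\frac{41B^2L\sigma}{\mu^2}+4B^2\cdot\frac2{\mu^3}\cdot20BL\sigma\le201L^4\sigma.$$

The selected teacher thus has $\gamma_i/\rho^2\le\lambda_c+402L^4\sigma$. Finally, $\sqrt{402L^4\sigma}+70L^3\sigma\le1/H$. Substitute into (4) and add $\alpha$. ∎

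### B.3 Proof for the Full Rollout

**Theorem 4 (Full version of Theorem 1).** *Suppose Assumptions 1–3 hold and $\varepsilon,\delta\in(0,1)$. Read $\Gamma$ as $\Gamma_\kappa$ if the residual score is used. Set*

$$\varepsilon_0=\frac{\varepsilon p\sigma}2,\qquad\alpha=\frac{\varepsilon_0}{9LH\sqrt\Gamma}.$$

*If $\zeta\le\alpha$ and $m\ge34CHL^4/(p\delta\alpha^2)$, then Algorithm 1 $\varepsilon$-recovers $\pi^\star$ with probability at least $1-\delta$. It uses $H\lceil8m/p\rceil$ prompts.*

*Proof.* Let $\lambda_t=\max_{c\in\mathcal R_t}\lambda_c$. Define $U_1=0$ and

$$U_{t+1}=(1+1/H)\sqrt{1+\lambda_t}\;U_t+3L\alpha.$$

Unrolling gives $U_t\le3eLH\alpha\sqrt\Gamma\le\varepsilon_0$ for $t\le H+1$.

Let $\hat d_t$ and $d_t^\star$ be the student's and the golden laws of $s_t$, and set $E_t=\sqrt{2\,\mathrm{KL}(\hat d_t\|d^\star_t)}$. We show by induction that $E_t\le U_t$, outside events of total probability $\delta$. Clearly $E_1=0$.

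Condition on the earlier rounds and assume $E_t\le U_t$. By Pinsker's inequality, every $c\in\mathcal R_t$ has $p_c:=\hat d_t(c)\ge p/2$. Let $r_c$ be the value of $r$ in region $c$. The chain rule gives $\sum_cp_cr_c^2\le E_t^2$, so $r_c\le\varepsilon_0\sqrt{2/p}\le\sigma$.

Each region receives at least $4m$ prefixes in expectation. By Chebyshev's inequality, it receives fewer than $2m$ with probability at most $1/m$. Given that it receives enough, its first $2m$ prefixes are independent draws from $\hat d_t(\cdot\mid c)$, so Lemma 3 applies. There are at most $H/p$ regions over all positions. The total failure probability is therefore at most

$$\frac Hp\Big(\frac1m+\frac{33CL^4}{m\alpha^2}\Big)\le\delta.$$

If no failure occurs, Lemma 4 and Minkowski's inequality give

$$S_t:=\Big(\sum_{c\in\mathcal R_t}p_c\|\hat\theta_c-\theta^\star_c\|^2\Big)^{1/2}\le\big(\sqrt{\lambda_t}+1/H\big)E_t+3L\alpha.$$

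The chain rule, Lemma 1(a) and the triangle inequality in $\mathbb R^2$ then yield

$$E_{t+1}\le\sqrt{E_t^2+S_t^2}\le\sqrt{1+\lambda_t}\,E_t+E_t/H+3L\alpha\le U_{t+1}.$$

This completes the induction.

The same display shows $S_t\le\varepsilon_0$. Every head thus has error at most $\varepsilon_0\sqrt{2/p}\le\varepsilon\sigma$. A token's log-probability is $2B$-Lipschitz in its head, so every response has log-ratio at most $2BH\varepsilon\sigma\le\varepsilon$ in absolute value. ∎

## C Proof of the Lower Bound

We build two instances, labeled $+$ and $-$, with identical features and teachers. Write

$$q=1-1/H,\qquad N=9H^2,\qquad\lambda_t=\min_i2\bar\Delta_{i,t}/\bar\rho_{i,t}^2,\qquad\rho'_{i,t}=\bar\rho_{i,t}/q\le1.$$

### C.1 The Construction

**Scales.** Set $z_{H+1}=12\varepsilon\le\mu$. For $t=H,\dots,1$, define nonnegative numbers by

$$\ell_t^2=\frac{q^5\lambda_t}{1+z_{t+1}^2/\mu^2},\qquad z_t=\frac{z_{t+1}}{\sqrt{1+\ell_t^2}},\qquad\tau_t=\ell_tz_t .$$

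Then $\tau_t^2=z_{t+1}^2-z_t^2$, so $\sum_t\tau_t^2\le\mu^2$. Also $1+q^5\lambda_t=(1+\ell_t^2)(1+\tau_t^2/\mu^2)$. Since $q^H\ge1/4$, it follows that $\prod_t(1+\ell_t^2)\ge\bar\Gamma/(1024e)$. Hence

$$z_1\le640\,\varepsilon/\sqrt{\bar\Gamma}\qquad\text{and}\qquad z_1\le z_{H+1}/20.\tag{5}$$

**Tokens and student.** The vocabulary is $\{0,\dots,N\}$, and $u(v)=(2v-N)/\sqrt N$. Let $P_m$ be the law of the number of $+1$'s among $N$ independent signs with mean $m/\sqrt N$. Under $P_m$, the variable $u$ has mean $m$ and variance $1-m^2/N$.

The student has $\phi=u$, offset $\log\binom Nv$ and $\Theta=[-2,2]$. Its head $\theta$ gives $P_m$ with $m=\sqrt N\tanh(\theta/\sqrt N)$. The golden policy $\pi^\pm$ draws token $t$ from $P_{\pm\tau_t}$, whatever the prefix. Its heads lie in $\Theta$ because $\tau_t\le1$.

**Prompts.** A prompt consists of a sign $x_1$ and an independent uniform $x_2\in[0,1]$. Under $\mathcal D^+$, $\mathcal D^-$ and $\mathcal D^0$, the sign has mean $z_1$, $-z_1$ and $0$, respectively. Set $a_{i,t}=1$ if $x_2\le(1+\rho'_{i,t})/2$, and $a_{i,t}=-1$ otherwise. Then $\mathbb Ea_{i,t}=\rho'_{i,t}$.

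**The shared statistic.** Define

$$Z_1=x_1,\qquad Z_{t+1}=\frac{Z_t+\ell_tu(y_t)}{\sqrt{1+\ell_t^2}}.$$

Under $(\mathcal D^+,\pi^+)$, induction gives $\mathbb EZ_t=z_t$. Let $f$ clip its argument to $[-T,T]$, where $T=\sqrt H+2$.

**Lemma 5.** *There is $\beta_t\in[1,1/q]$ such that $Y_t=\beta_tf(Z_t)$ has the following properties. Under $(\mathcal D^+,\pi^+)$, its mean is $z_t$. Under $(\mathcal D^0,\pi^+)$, its mean lies in $[0,z_t]$ and is at least $z_t-\beta_tz_1$. In both cases its variance is at most $\beta_t^2$.*

*Proof.* Under $(\mathcal D^+,\pi^+)$, we can write $Z_t=\sum_jw_j\xi_j$. Here the $\xi_j$ are independent signs with means $\bar\xi_j\ge0$, and $w_j\ge0$ with $\sum_jw_j^2=1$.

View $\mathbb Ef(Z_t)$ as a function of the means on the box $\prod_j[0,\bar\xi_j]$. It vanishes at the origin. With $W=Z_t-w_j\xi_j$, its $j$th partial derivative is

$$\tfrac12\mathbb E[f(W+w_j)-f(W-w_j)].$$

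On this box, $|\mathbb EW|\le1$ and $\operatorname{Var}W\le1$. Chebyshev's inequality gives $\mathbb P(|W|\le T-1)\ge q$, so the derivative lies in $[qw_j,w_j]$.

Integrating gives $qz_t\le\mathbb Ef(Z_t)\le z_t$ at the actual means. Set $\beta_t=z_t/\mathbb Ef(Z_t)$. Passing to $\mathcal D^0$ lowers one mean from $z_1$ to $0$, and the same derivative bounds give the second claim. The variance bound holds because $f$ is $1$-Lipschitz and $\operatorname{Var}Z_t\le1$. ∎

**Teachers.** At position $t$, teacher $i$ has feature $\psi_i=a_{i,t}u$ and predicts $P_{m_{i,t}}$, where

$$m_{i,t}=a_{i,t}\,\rho'_{i,t}\,\ell_t\,Y_t.$$

Formally, its head is zero and its offset is $\log P_{m_{i,t}}$. We have

$$\rho'_{i,t}\ell_t\beta_t\le\bar\rho_{i,t}\sqrt{q\lambda_t}\le\sqrt{2\bar\Delta_{i,t}}\le1.\tag{6}$$

Thus $|m_{i,t}|\le T\le3\sqrt H$ and $m_{i,t}^2/N\le1/H$, so the teacher is well defined at every prefix.

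### C.2 Verifying the Assumptions

We check $(\mathcal D^+,\pi^+)$ and $(\mathcal D^0,\pi^+)$. The $-$ instances follow by flipping $x_1$ and every token's signs, which negates $Y_t$. We drop the indices $i,t$ where possible. Note that $a$ is independent of $Y$.

**Normalization.** Under any head, each model is binomial, so its feature has variance at most $1$. The features are bounded by $\sqrt N$. The teachers, and all students with heads in $\Theta$, use signs with means at most $H^{-1/2}\le2^{-1/2}$ in magnitude. Each sign contributes less than $2$ to the absolute log-ratio, so $B=2N=18H^2$ suffices.

**Training error.** We have $b(s,\theta^\star)=a(\tau-m)=a\tau-\rho'\ell Y$. Therefore

$$\mathbb Eb=\rho'\ell\,(z_t-\mathbb EY).$$

This is zero under $\mathcal D^+$. Under $\mathcal D^0$, it lies in $[0,z_1]$ by Lemma 5 and (6).

**Alignment.** For every $\theta\in\Theta$,

$$\mathbb EM(s,\theta)=\rho'\big(1-\tanh^2(\theta/\sqrt N)\big)\ge\rho'(1-4/N)\ge\bar\rho\ge\mu.$$

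**Gap.** The KL divergence between two signs is the Bregman divergence of negative entropy, whose second derivative at mean $h$ is $1/(1-h^2)$. All relevant means satisfy $h^2\le1/H$. Hence $\mathrm{KL}(P_\tau\|P_m)\le(\tau-m)^2/(2q)$. With $\bar Y=\mathbb EY\in[0,z_t]$,

$$\begin{aligned}\mathbb E(\tau-m)^2&=\ell^2\big[z_t^2+\rho'^2(\bar Y^2-2z_t\bar Y+\operatorname{Var}Y)\big]\\&\le\ell^2\big(z_t^2+\bar\rho^2q^{-4}\big)\\&\le\ell^2\bar\rho^2q^{-4}\big(1+z_{t+1}^2/\mu^2\big)=q\lambda_t\bar\rho^2\le2q\bar\Delta.\end{aligned}$$

Thus $\Delta_{i,t}\le\bar\Delta_{i,t}$.

### C.3 Separating the Two Instances

Write $\tau=(\tau_1,\dots,\tau_H)$, and define

$$S=\frac1{\|\tau\|}\sum_t\tau_tu(y_t),\qquad R^\pm=\frac{1\pm\sin S}2.$$

Instance $\pm$ has reward $R^\pm$ and value $J^\pm$.

**Lemma 6.** *No policy $\pi$ satisfies $J^\pm(\pi)\ge J^\pm(\pi^\pm)-\varepsilon$ for both signs. This holds whether the prompt laws are $\mathcal D^\pm$ or both equal $\mathcal D^0$.*

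*Proof.* Under $\pi^+$, we can write $S=\sum_jw_j\xi_j$ with $\sum_jw_j^2=1$ and $0\le w_j\le N^{-1/2}\le1/6$. The signs are independent with means $\|\tau\|w_j$. Therefore

$$\mathbb Ee^{\mathrm iS}=\prod_j\big(\cos w_j+\mathrm i\|\tau\|w_j\sin w_j\big).$$

The modulus is at least $\prod_j\cos w_j\ge1/2$. The argument is $\sum_j\arctan(\|\tau\|w_j\tan w_j)$, which lies in $[\frac\pi4\|\tau\|,\frac\pi2]$ because $\|\tau\|\le1$. Hence $\mathbb E\sin S\ge\|\tau\|/4$. By symmetry, $J^\pm(\pi^\pm)\ge\frac12+\|\tau\|/8$.

Since $R^++R^-=1$ and the prompt laws are within total variation $z_1$, every policy has $J^+(\pi)+J^-(\pi)\le1+z_1$. Its two suboptimalities sum to at least $\|\tau\|/4-z_1$. By (5) and $\|\tau\|^2=z_{H+1}^2-z_1^2$, this exceeds $z_{H+1}/6=2\varepsilon$. ∎

*Proof of Theorem 2.* For (a), use $(\mathcal D^\pm,\pi^\pm)$. These instances have $\zeta=0$, and the only visible difference between them is the bias of $x_1$. By Lemma 6, a successful algorithm distinguishes them with probability at least $3/4$. The laws of its $n$ prompts must therefore have total variation at least $1/2$.

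One prompt contributes KL divergence $z_1\log\frac{1+z_1}{1-z_1}\le3z_1^2$. Pinsker's inequality and (5) give

$$n\ge\frac1{6z_1^2}\ge\frac{\bar\Gamma}{3\cdot10^6\,\varepsilon^2}.$$

For (b), use $(\mathcal D^0,\pi^\pm)$. These instances satisfy Assumption 2 with $\zeta=z_1\le640\,\varepsilon/\sqrt{\bar\Gamma}$. Everything visible to the learner is identical in the two. By Lemma 6, it fails with probability at least $1/2$ in one of them. ∎

## D Proof for RL-Trained Teachers

All expectations in this section are over teacher rollouts, and $\|\cdot\|_{L^2}$ is the corresponding norm. Let $\tilde\psi_t=\psi(s_t,y_t)-\mathbb E_{\pi_T(\cdot\mid s_t)}\psi$, and define

$$F_t(\theta)=\mathbb E\Big[\tilde\psi_t\sum_{k\ge t}\log\frac{\pi_\theta(y_k\mid s_k)}{\pi_T(y_k\mid s_k)}\Big].$$

Since $\pi^\star\propto\pi_{\rm ref}\,e^{R/\beta}$ for the reward $R$, the regularized objective is a constant minus $\beta\,\mathrm{KL}(\pi\|\pi^\star)$. Its gradient in the teacher's head at position $t$ is therefore $\beta F_t(\theta^\star)$. Stationarity means that $F_t(\theta^\star)=0$ for all $t$.

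**Algorithm 2.** For $t=H,\dots,1$, draw $m$ fresh teacher rollouts. With the later heads fixed at their estimates, let $\hat F_t(\theta_t)$ be the sample mean of

$$\operatorname{Cov}_{\pi_T(\cdot\mid s_t)}\Big(\psi,\log\frac{\pi_{\theta_t}}{\pi_T}\Big)+\tilde\psi_t\sum_{k>t}\log\frac{\pi_{\hat\theta_k}(y_k\mid s_k)}{\pi_T(y_k\mid s_k)}.$$

This is unbiased for $F_t(\theta_t,\hat\theta_{>t})$. It is affine in $\theta_t$, because the normalizing constant drops out of the covariance. Its slope is the sample mean of $\operatorname{Cov}_{\pi_T(\cdot\mid s_t)}(\psi,\phi)$. Let $\hat\theta_t$ be the projection onto $\Theta$ of the solution of $\hat F_t=0$, or any head if the slope is singular.

**Theorem 5 (Full version of Theorem 3).** *Suppose Assumption 1 holds, $\pi^\star=\pi_{\theta^\star}$ with heads in $\Theta$, and $\rho_t\ge\mu$ for all $t$, where $\mu\in(0,1]$. For $\varepsilon,\delta\in(0,1)$ and $L=B/\mu$, set*

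$$\varepsilon_1=\frac{\varepsilon}{12HL^2},\qquad\alpha=\frac{\varepsilon_1}{90HL^2\sqrt{\Gamma_{\rm RL}}}.$$

*If $\|F_t(\theta^\star)\|\le\alpha$ for all $t$ and $m\ge5H^3B^4/(\delta\alpha^2)$, then Algorithm 2 $\varepsilon$-recovers $\pi^\star$ with probability at least $1-\delta$.*

*Proof.* Each sample in $\hat F_t(\theta^\star_t)$ has norm at most $2HB^2$. Each sample of the slope has Frobenius norm at most $B^2$. Apply Chebyshev's inequality conditionally on the later heads, then take a union bound. With probability at least $1-\delta$, both estimates are within $\alpha$ of their means for every $t$. We work on this event and treat the fitted heads as fixed.

Let $D_t=\hat\theta_t-\theta_t^\star$ and $\lambda_t=2\Delta_t/\rho_t^2$. At a prefix $s_t$, define

$$h_t=\mathbb E_{\pi_T(\cdot\mid s_t)}\log\frac{\pi_{\hat\theta_t}}{\pi^\star}=\langle D_t,\mathbb E_{\pi_T}\phi-\mathbb E_{\pi^\star}\phi\rangle-\mathrm{KL}(\pi^\star\|\pi_{\hat\theta_t}).$$

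Lemma 1(a) gives

$$\|h_t\|_{L^2}\le\|D_t\|\big(\sqrt{2\Delta_t}+\|D_t\|/2\big).\tag{7}$$

Set $X_t=\mathbb E[\sum_{k\ge t}h_k\mid s_t]$, with $X_{H+1}=0$, and write

$$V_t=\|X_t\|_{L^2},\qquad I_t=\big\|X_{t+1}-\mathbb E[X_{t+1}\mid s_t]\big\|_{L^2}\le V_{t+1}.$$

Since $X_t=h_t+\mathbb E[X_{t+1}\mid s_t]$, orthogonality gives

$$V_t\le\sqrt{V_{t+1}^2-I_t^2}+\|h_t\|_{L^2}.\tag{8}$$

We have $F_t(\theta_t^\star,\hat\theta_{>t})-F_t(\theta^\star)=\mathbb E[\tilde\psi_tX_{t+1}]$. This has norm at most $I_t$, because $\tilde\psi_t$ is conditionally centered with covariance at most the identity. Hence $\|\hat F_t(\theta_t^\star)\|\le I_t+2\alpha$.

The empirical slope has least singular value at least $\rho_t-\alpha$, and $\alpha\le\mu/(2H)$. Projection does not increase the error, so

$$\|D_t\|\le\frac{I_t+2\alpha}{\rho_t-\alpha}\le(1+1/H)\frac{I_t}{\rho_t}+4L\alpha.\tag{9}$$

We prove $V_t\le\varepsilon_1$ by backward induction. If $V_{t+1}\le\varepsilon_1$, then (9) gives $\|D_t\|\le6L\varepsilon_1$. Note that $\sqrt{2\Delta_t}+3L\varepsilon_1\le3B$ and $3L^2\varepsilon_1\le1/H$. Combining (7)–(9), then applying Cauchy–Schwarz in $\mathbb R^2$, yields

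$$\begin{aligned}V_t&\le(1+1/H)\Big[\sqrt{V_{t+1}^2-I_t^2}+\big(\sqrt{\lambda_t}+3L^2\varepsilon_1\big)I_t\Big]+12L^2\alpha\\&\le(1+1/H)^2\sqrt{1+\lambda_t}\;V_{t+1}+12L^2\alpha.\end{aligned}$$

Unrolling from $V_{H+1}=0$ gives $V_t\le12e^2HL^2\alpha\sqrt{\Gamma_{\rm RL}}\le\varepsilon_1$, which closes the induction.

Every head therefore has error at most $6L\varepsilon_1$. Every response has log-ratio at most $2BH\cdot6L\varepsilon_1\le\varepsilon$ in absolute value. ∎
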